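# Direction-Dependent Mean Estimation Using Shaped Confidence Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the mean of a heavy-tailed random vector so that the error in each direction scales with the standard deviation in that direction. Lugosi and Mendelson proved that this is possible under an $L_q$–$L_2$ moment equivalence and asked whether it can be done efficiently. We show that the answer depends on the failure probability $\delta$. For $q\ge8$ and $N$ samples, we give a polynomial-time estimator with their guarantee whenever $\log(1/\delta)\le cN^{3/4}/\sqrt{\log N}$. Under the planted sparse vector conjecture, no such estimator exists at $\log(1/\delta)=N^\gamma$ for any $\gamma\in(3/4,1)$, whatever the value of $q$. For $q\ge4$ and $q>2$, our estimator reaches the exponents $2/3$ and $1/2$, respectively. It optimizes the shape of a confidence ellipsoid, works in every dimension, and does not assume that the moment bounds are certifiable.

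## 1 Introduction

An estimated mean vector often supports decisions that are chosen only after the data have been seen. Each decision depends on the error along one direction, so a useful guarantee must cover all directions at once. For heavy-tailed data, polynomial-time estimators are known that produce a Euclidean confidence ball of optimal radius (Hopkins, 2020; Cherapanamjeri et al., 2019). A ball, however, charges every direction for the variance of the worst one.

Lugosi and Mendelson (2020) constructed an estimator whose error adapts to the direction. They left open whether an efficiently computable estimator can do the same (see their remark "Computation").

Our starting point comes from robust Markov decision processes. Behzadian et al. (2021) showed that the loss caused by an ambiguity set depends on its *span* along the direction of interest. They reduce this span by fitting a weighted norm and only then calibrating the radius, which in their frequentist analysis requires separate data. We follow the same plan. Here one weighted norm must serve all directions, and it must be fitted to heavy-tailed data with exponentially small failure probability.

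Our main contribution is to determine when this can be done in polynomial time. With eight moments, the threshold is $\log(1/\delta)=N^{3/4\pm o(1)}$. The algorithm is unconditional. The lower bound assumes the planted sparse vector conjecture of Mao and Wein (2021), and it gives a negative answer to the question of Lugosi and Mendelson for their full range of $\delta$. For $2<q<8$, a gap remains between our two exponents.

Section 2 states the problem and reviews earlier work. Section 3 reduces it to fitting a shape and states the algorithmic result. Sections 4 and 5 compute the shape and its regularization, and Section 6 gives the lower bound. All proofs are in Appendix A.

*Notation*: We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For random variables, $\|\cdot\|_p$ is the $L_p$ norm. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ depend only on $q$ and $\kappa$ below.

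## 2 Framework and Related Work

We observe independent copies $X_1,\dots,X_N$ of $X\in\mathbb R^d$. The mean $\mu$ and covariance $\Sigma$ are unknown. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let $\sigma^2(u)=u^\top\Sigma u$.

**Assumption 1.** For known $q>2$ and $\kappa\ge1$, every $u\in\mathbb R^d$ satisfies $\|\langle X-\mu,u\rangle\|_q\le\kappa\,\sigma(u)$.

**Direction-dependent accuracy.** Let $\delta\le1/2$, $k=\lceil\log(6/\delta)\rceil$ and $\lambda^\star=k^{-1}\sum_{i>k}\lambda_i$. The goal is an estimate $\hat\mu$ such that, with probability at least $1-\delta$,

$$\langle\hat\mu-\mu,u\rangle\le C\sqrt{\frac kN}\Big(\sigma(u)+\sqrt{\lambda^\star}\,|u|\Big)\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$

Up to the choice of constants, this is Theorem 1 of Lugosi and Mendelson (2020), which covers $k\le cN$. They also show that a tail term of this form is needed even for the empirical mean of Gaussian data.

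**Confidence ellipsoids.** A *shape* $W\succeq0$ and a *radius* $\psi$ define the set $\{\hat\mu+W^{1/2}z:|z|\le\psi\}$. Its span along $u$ is $2\psi\sqrt{u^\top Wu}$. To locate the center, we use the theorem of Hopkins (2020). Given $n\ge Ck$ samples with covariance $\Gamma$, his polynomial-time estimator has Euclidean error at most

$$C\sqrt{(\operatorname{tr}\Gamma+k\|\Gamma\|)/n}\tag{2}$$

with probability at least $1-e^{-k}$. Estimating scales before the center is also the strategy of Lugosi and Mendelson (2020) and Diakonikolas et al. (2024). The difficulty lies in computing the scales.

**Sum-of-squares proofs.** Fix $m\ge1$ and variables $s\in\mathbb R^n$, $u\in\mathbb R^d$. We write $\vdash f\le g$ when

$$g-f=\sigma_0+\sigma_1\cdot\Big(m-\sum_is_i\Big)\pmod{s_1^2-s_1,\dots,s_n^2-s_n}$$

for sums of squares $\sigma_0,\sigma_1$ of degree at most $\ell$. Every derivation below has degree bounded by an absolute constant, and $\ell$ is such a bound. A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most 16 in $w\in\{0,1\}^n$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le8$. Both notions are semidefinite constraints of polynomial size. Running times count arithmetic operations on real numbers.

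Searching for a subsample that admits a certificate is the method of Hopkins and Li (2018) and Kothari et al. (2018). Their results, like the heavy-tailed covariance estimator of Cherapanamjeri et al. (2020), need moment bounds that have sum-of-squares proofs. Assumption 1 does not supply such proofs.

Two works are closest to ours on the task of certifying that no $\eta$-fraction of a sample carries much of the variance in any direction. Diakonikolas et al. (2024) do so for *subgaussian* data with $n\gg\eta^2d^{2+\epsilon}$ in time $n^{O(1/\epsilon)}$. Hopkins and Tiegel (2026) certify arbitrary $q$-th moment bounds with a loss of $d^{1/4-1/(2q)}$. Through Hölder's inequality, this is useful when $\eta\ll d^{-1/2}$. Our certificate needs only eight moments, has a fixed degree, and reaches $\eta\approx d^{-1/3}$ at $n\approx\eta^2d^2$ up to logarithms.

## 3 Ellipsoids for Direction-Dependent Estimation

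This section identifies the shapes that yield (1) and describes the overall estimator. Let $\Sigma_\lambda=\Sigma+\lambda I$. The *effective dimension* is $D(\lambda)=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})$, with $D(0)=\operatorname{rank}\Sigma$.

**Assumption 2.** For some $\lambda\in[0,\lambda^\star]$ with $D(\lambda)\le Ck$, the shape satisfies $c\,\Sigma_\lambda\preceq W\preceq C\,\Sigma_\lambda$.

**Theorem 3.1.** *Let $W$ satisfy Assumption 2. Apply the estimator in (2) to $n=\lfloor N/5\rfloor\ge Ck$ fresh samples $W^{-1/2}X_i$, and multiply its output by $W^{1/2}$ to obtain $\hat\mu$. With probability at least $1-e^{-k}$, the ellipsoid of radius $\psi=C\sqrt{k/N}$ contains $\mu$ and (1) holds.*

See Appendix A.1 for the proof. The next example shows why neither the identity nor the empirical covariance is an adequate shape.

**Example 3.2.** Let $\log N\ll k$ and $d\le k$. Start with $\mathcal N(0,\operatorname{diag}(1,\dots,1,N^{-2}))$, and add $\pm\sqrt N$ to the last coordinate with probability $N^{-2q}$. Assumption 1 holds with a constant $\kappa$. Along the last coordinate, a confidence ball is $N$ times wider than (1) allows. One spike already raises the empirical variance of that coordinate to order 1. With probability larger than $\delta$, the sample contains on the order of $k/\log N$ spikes.

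The shape must therefore tolerate almost $k$ outliers, in directions that are not known in advance.

> **Algorithm 1: Estimation with an optimized shape.**
> 1. Set $n=\lfloor N/5\rfloor$. From $4n$ observations, form two batches of $n$ differences $x_i=(X_{2i-1}-X_{2i})/\sqrt2$.
> 2. Compute the ridge $\hat\lambda$ from the first batch (Section 5).
> 3. Compute the shape $W$ from $\hat\lambda$ and the second batch (Algorithm 2).
> 4. Compute $\hat\mu$ from $n$ unused observations as in Theorem 3.1.

The range of the algorithm is described by

$$k_q(N)=\begin{cases}N^{1/2},&2<q<4,\\ N^{2/3}(\log N)^{-1/3},&4\le q<8,\\ N^{3/4}(\log N)^{-1/2},&q\ge8.\end{cases}$$

**Theorem 3.3.** *Suppose that Assumption 1 holds and $k\le c\,k_q(N)$. Then Algorithm 1 runs in time $(Nd)^{O(1)}$ and satisfies (1) with probability at least $1-\delta$.*

The proof is in Appendix A.1. No relation between $d$ and $N$ is required.

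## 4 Minimizing Ellipsoid Spans

This section computes the shape for a fixed ridge $\lambda$. Outliers can inflate a span substantially only if they supply most of the empirical variance in that direction. We therefore weight the samples so that, provably, no small subset does so.

The differences $x_i$ have mean zero and covariance $\Sigma$. They satisfy Assumption 1 with constant $\sqrt2\kappa$. For weights $w$ and a subset indicator $s$, define

$$Q_w(u)=\frac1n\sum_iw_i\langle x_i,u\rangle^2+\lambda|u|^2,\qquad A_w(s,u)=\frac1n\sum_is_iw_i\langle x_i,u\rangle^2.$$

Let $p_0=(4\kappa^2)^{-q/(q-2)}$ and $K=120k/p_0$. The subset size is $m=C_1k$ for a sufficiently large constant $C_1$.

> **Algorithm 2: Shape optimization.**
> 1. Find a pseudo-expectation over $w$ such that
> $$\tilde{\mathbb E}\sum_iw_i\ge(1-p_0/4)\,n\qquad\text{and}\qquad\vdash\ \tilde{\mathbb E}\big(4A_w(s,u)\big)^8\le\tilde{\mathbb E}\,Q_w(u)^8.\tag{3}$$
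> 2. Return $W=n^{-1}\sum_i(\tilde{\mathbb E}w_i)\,x_ix_i^\top+\lambda I$.

The constraints are linear in $\tilde{\mathbb E}$ and in the Gram matrices of $\sigma_0,\sigma_1$, so this is a semidefinite program. Its feasibility rests on our main technical result.

**Theorem 4.1.** *Let $y_1,\dots,y_n$ be independent copies of a vector $y$ with $|y|^2\le m$ almost surely and $\|\langle y,v\rangle\|_q\le\kappa|v|$ for all $v$. If $1\le m\le c\,k_q(n)$, then with probability at least $0.9$,*

$$\vdash\ \Big(\frac1n\sum_is_i\langle y_i,u\rangle^2\Big)^8\le(2|u|^2)^8.$$

The proof, in Appendix A.2, splits each $y_iy_i^\top$ according to the large and small eigenvalues of the fourth-moment operator. We bound the small part by a Schatten norm, an approach that Diakonikolas et al. (2024) use for Gaussian data. For the large part, we certify moment bounds only along sparse combinations of sample points. This step is inspired by the $d^{1/3}$ approximation for sparse vectors of Barak et al. (2014).

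Constant success probability is enough, because certificates survive deleting points and merging two samples. An inequality of Talagrand (1995) converts this into exponentially small failure probability.

**Proposition 4.2.** *Fix $\lambda\ge0$ with $D(\lambda)\le K$, and let $k\le c\,k_q(N)$. With probability at least $1-2e^{-k}$, program (3) is feasible and every solution gives $c\,\Sigma_\lambda\preceq W\preceq C\,\Sigma_\lambda$.*

See Appendix A.2 for the proof.

## 5 Choosing the Ridge

This section selects $\lambda$. A large ridge widens every span, while a small one leaves the effective dimension too large for a radius of order $\sqrt{k/N}$.

The *empirical* effective dimension changes by at most 1 when a point is removed, however large that point is. It can therefore be used without any trimming. With $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$, set

$$\hat D(\lambda)=\operatorname{tr}\big(\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\big),\qquad\hat\lambda=\inf\{\lambda>0:\hat D(\lambda)\le6k\}.$$

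**Proposition 5.1.** *If $K\le n$, then $\hat\lambda\le\lambda^\star$ and $D(\hat\lambda)\le K$ with probability at least $1-2e^{-k}$.*

The proof is in Appendix A.3. Since $D(\lambda/2)\le2D(\lambda)$, computing $\hat\lambda$ within a factor of 2 affects only the constants.

## 6 Computational Lower Bound

This section shows that the exponent $3/4$ cannot be increased. In the *planted sparse vector* problem, a unit vector $u^\star\in\mathbb R^d$ is drawn uniformly. We then observe $n$ independent copies of

$$x=g+\zeta u^\star,\qquad g\sim\mathcal N(0,I-u^\star u^{\star\top}),$$

where, independently of $g$, $\zeta=0$ with probability $1-\rho$ and $\zeta\sim\mathcal N(0,1/\rho)$ otherwise.

**Assumption 3.** Fix $\epsilon>0$, and let $d\le n^{1-\epsilon}$ and $\rho d\ge n^{1/2+\epsilon}$. No polynomial-time algorithm returns a unit vector $b$ with $\min_\pm|b\pm u^\star|\to0$ in probability.

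Such a $b$ would consistently estimate the planted vector $(\zeta_i/\sqrt n)_i$ through $(\langle x_i,b\rangle/\sqrt n)_i$. Assumption 3 therefore follows from the conjecture of Mao and Wein (2021, Section 1.2 and Model 1.8), which they support with low-degree lower bounds. The known lattice attacks require discrete $\zeta$ and do not apply here.

**Theorem 6.1.** *Fix $q>2$, $\kappa\ge q$ and $\gamma\in(3/4,1)$. Let $k=\lceil N^\gamma\rceil$ and $\delta=6e^{-k}$. Under Assumption 3, no polynomial-time estimator satisfies (1) with probability $1-\delta$ for all distributions obeying Assumption 1. This holds for every constant $C$ in (1), even in dimension $d=\lfloor k/\log N\rfloor$, where the tail term vanishes.*

The proof is in Appendix A.4. It uses the estimator to multiply a vector by the covariance of the points with $\zeta=0$, and then runs a power iteration. Related low-degree evidence of hardness appears in Cherapanamjeri et al. (2020) for median-of-means covariance estimation, and in Diakonikolas et al. (2024) for adversarially corrupted data.

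## 7 Conclusion

Direction-dependent mean estimation reduces to fitting the shape of a confidence ellipsoid. With eight moments, this takes polynomial time up to $\log(1/\delta)\approx N^{3/4}$, and going polynomially further would refute the planted sparse vector conjecture. The exact exponent for $2<q<8$ remains open. Our semidefinite program has a large constant degree, so a practical algorithm is also open.

## References

- A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel (2025). Matrix chaos inequalities and chaos of combinatorial type. *STOC*.
- B. Barak, J. Kelner, D. Steurer (2014). Rounding sum-of-squares relaxations. *STOC*.
- B. Behzadian, R. H. Russel, M. Petrik, C. P. Ho (2021). Optimizing percentile criterion using robust MDPs. *AISTATS*.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Y. Cherapanamjeri, N. Flammarion, P. Bartlett (2019). Fast mean estimation with sub-Gaussian rates. *COLT*.
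- Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra, N. Tripuraneni (2020). Algorithms for heavy-tailed statistics. *STOC*.
- I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel (2024). SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
- S. Hopkins (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics*.
- S. Hopkins, J. Li (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.
- S. Hopkins, S. Tiegel (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
- V. Koltchinskii, S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- P. Kothari, J. Steinhardt, D. Steurer (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.
- G. Lugosi, S. Mendelson (2020). Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921.
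- C. Mao, A. Wein (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, revised version.
- M. Rudelson (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*.
- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*.

## A Technical Results and Proofs

### A.1 Proofs of Results in Section 3

*Proof of Theorem 3.1.* If $W$ is singular, then $\lambda=0$ and $\ker W=\ker\Sigma$. The component of $\mu$ in this kernel almost surely equals that of any sample. We copy it and work on the range of $W$.

The transformed covariance $W^{-1/2}\Sigma W^{-1/2}$ has norm $\lesssim1$ and trace $\lesssim D(\lambda)\lesssim k$. By (2), $|W^{-1/2}(\hat\mu-\mu)|\le\psi$. The error along $u$ is therefore at most half the span:

$$\langle\hat\mu-\mu,u\rangle\le\psi\sqrt{u^\top Wu}\lesssim\sqrt{k/N}\,\sqrt{\sigma^2(u)+\lambda^\star|u|^2}.\qquad\square$$

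*Proof of Theorem 3.3.* The three batches are independent. Proposition 5.1, followed by Proposition 4.2 conditionally on $\hat\lambda$, gives Assumption 2. Theorem 3.1 then gives (1). Remark A.4 shows that (3) can be solved to sufficient precision in polynomial time, outside one more event of probability $e^{-k}$. The total failure probability is at most $6e^{-k}\le\delta$. $\square$

### A.2 Proofs of Results in Section 4

We begin with a dimension-free form of the inequality of Rudelson (1999).

**Lemma A.1.** *Let $S=\sum_iT_i$, where the $T_i$ are independent positive semidefinite matrices and $\operatorname{tr}S\le n^{20}$ almost surely. Then*

$$\mathbb E\|S\|\le2\|\mathbb ES\|+C\log n\cdot\mathbb E\max_i\|T_i\|+1.$$

*Proof.* Let $p=20\log n$ and $L=\max_i\|T_i\|$, so that $\sum_iT_i^2\preceq LS$. Symmetrization and the noncommutative Khintchine inequality in the Schatten $2p$-norm give

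$$\mathbb E\|S-\mathbb ES\|\le C\sqrt p\;\mathbb E\sqrt{L(\operatorname{tr}S^p)^{1/p}}\le C'p\,\mathbb EL+\frac1{2e}\mathbb E(\operatorname{tr}S^p)^{1/p}.$$

Moreover, $(\operatorname{tr}S^p)^{1/p}\le\|S\|^{1-1/p}(\operatorname{tr}S)^{1/p}\le e(\|S\|+1)$. Rearranging proves the claim. $\square$

Until the end of the proof of Theorem 4.1, $y$ is as in that theorem and $\eta=m/n\le1$. Define

$$M=\frac1n\sum_is_iy_iy_i^\top,\qquad a_j=u^\top M^ju,\qquad P_p(v)=\mathbb E_y\langle y,v\rangle^p.$$

We use the following standard rules for $\vdash$.

- Provably nonnegative polynomials are closed under sums, products and linear substitutions in $u$. They include $s_i$, $1-s_i$ and $a_0,\dots,a_3$.
- Positive semidefinite quadratic forms, evaluated at polynomials, are sums of squares.
- The Cauchy–Schwarz inequality is provable, as is $(f+g)^p\le2^{p-1}(f^p+g^p)$ for $p=2,4,8$.

For $2\le p\le q$, Minkowski's inequality gives $\||By|\|_p\le\kappa\|B\|_F$ for every matrix $B$. By induction, every tensor $t$ satisfies

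$$\|\langle t,y_1\otimes\dots\otimes y_r\rangle\|_p\le\kappa^r|t|.\tag{4}$$

**Lemma A.2 (Moments along sparse combinations).** *Let $p\in\{4,8\}$ with $p\le q$. With probability at least $0.99$,*

$$\vdash P_p(Mu)^2\lesssim m^{p/2}\eta^{p-2}a_1^p.$$

*Proof.* For $J=(j_1,\dots,j_p)\in[n]^p$, let $s_J=\prod_as_{j_a}$ and $t_J=\mathbb E_y\prod_a\langle y,y_{j_a}\rangle$. Then $P_p(Mu)=n^{-p}\sum_Js_Jt_J\prod_a\langle y_{j_a},u\rangle$. Cauchy–Schwarz and $s_J^2=s_J$ give

$$\vdash P_p(Mu)^2\le\Big(n^{-p}\sum_Js_Jt_J^2\Big)a_1^p.\tag{5}$$

Group the tuples by their pattern of equal indices. Fix a pattern with $b$ distinct indices, of which $r$ occur exactly once. Then $r\ge2b-p$.

Condition on the repeated sample points, and let $h(y)$ be the product of their $p-r$ factors. The number $t_J$ is the inner product of $t=\mathbb E_y[h(y)y^{\otimes r}]$ with the tensor product of the other $r$ points. For an independent copy $y'$, Hölder's inequality with $p$ factors gives

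$$|t|^2=\mathbb E\,h(y)h(y')\langle y,y'\rangle^r\lesssim m^{p-r}m^{r/2}.$$

Here we used $\|\langle y,y_j\rangle\langle y',y_j\rangle\|_p\le\kappa^2m$ and $\|\langle y,y'\rangle\|_p\le\kappa\sqrt m$. By (4), $\|t_J\|_p^2\lesssim m^{p-r/2}\le m^{3p/2-b}$.

Set $\tau=m^{3p/2-b}\eta^{-2b/p}$. Since $t_J^2\le\tau+\tau^{1-p/2}t_J^p$, summing over the pattern gives

$$\vdash\sum_Js_Jt_J^2\le\tau m^b+\tau^{1-p/2}\sum_Jt_J^p.$$

The right side does not involve $s$. Its expectation is $\lesssim\tau m^b+\tau n^b\eta^b\le2m^{3p/2}\eta^{-2}$. Sum over the patterns, apply Markov's inequality, and substitute in (5). $\square$

Let $\phi=yy^\top$, and let $T=\mathbb E[\phi\otimes\phi]$, viewed as an operator on symmetric matrices. Then $\|T^{1/2}(vv^\top)\|_F^2=P_4(v)$.

For the next lemma, assume $q\ge8$ and $m\ge\sqrt n$. Let $\Pi$ be the spectral projection of $T$ onto the eigenvalues larger than $\theta=m/\sqrt n$. Define

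$$H=\Pi\phi,\qquad Z=\phi-H,\qquad g=T^{-1/2}\Pi\phi.$$

Subscripts denote the same objects formed from $y_i$. We have $\|H\|_F,\|Z\|_F\le m$ and $\mathbb E[g\otimes g]\preceq I$. Furthermore,

$$\|g\|_F^2\le\theta^{-2}\langle\phi,T\phi\rangle=\theta^{-2}P_4(y)\lesssim n,\qquad\|H\|\lesssim\sqrt n.\tag{6}$$

The second bound follows from $v^\top Hv=\langle g,T^{1/2}(vv^\top)\rangle$.

Because $\mathbb E[Z\otimes Z]=T(I-\Pi)$, every matrix $B$ satisfies

$$\mathbb E\langle Z,B\rangle^2\le\min\{\theta\|B\|_F^2,\ \mathbb E(y^\top By)^2\}.\tag{7}$$

For $\|f(y)\|_2\le1$, put $V_f=\mathbb E[f(y)Z]$. Cauchy–Schwarz and (7) give

$$\|V_f\|_F\le\sqrt\theta,\qquad\|V_f\|\lesssim1.\tag{8}$$

Finally, let $Z'$ be an independent copy of $Z$. Applying (7) twice, then Cauchy–Schwarz and (4), gives

$$\mathbb E\,[\operatorname{tr}(BZB'Z')]^2\le\mathbb E\,(y'^\top By)^2(y^\top B'y')^2\lesssim\|B\|_F^2\|B'\|_F^2.\tag{9}$$

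**Lemma A.3 (Small eigenvalues).** *Let $q\ge8$, $\sqrt n\le m\le n$ and $S=\sum_is_iZ_i$. With probability at least $0.99$, $\ \vdash\operatorname{tr}S^4\lesssim nm^4\log^2n$.*

*Proof.* **Step 1: decoupling.** Assign each index independently and uniformly to one of four groups $I_1,\dots,I_4$. Let $S_a=\sum_{i\in I_a}s_iZ_i$. Then $4S_a=S+R_a$, where $R_a=\sum_i\zeta_{ia}s_iZ_i$ and the $\zeta_{ia}$ are bounded, centered and independent over $i$.

For symmetric matrices of polynomials, two applications of $2\langle B,B'\rangle\le\|B\|_F^2+\|B'\|_F^2$ give

$$\vdash\pm\operatorname{tr}(B_1B_2B_3B_4)\le\tfrac14\sum_a\operatorname{tr}B_a^4.$$

Expand $\operatorname{tr}\prod_a(S+R_a)$. Each of the 15 terms other than $\operatorname{tr}S^4$ contains some $R_a$. After rescaling its factors, it is provably at least $-\frac1{30}\operatorname{tr}S^4-C\sum_a\operatorname{tr}R_a^4$. Hence

$$\vdash\operatorname{tr}S^4\le512\operatorname{tr}(S_1S_2S_3S_4)+C\sum_a\operatorname{tr}R_a^4.\tag{10}$$

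We will average (10) over the partition. In the average of $\operatorname{tr}R_a^4$, only paired indices survive. Each surviving coefficient of $s_is_j$ is at most $C\|Z_iZ_j\|_F^2$. By (6) and the identity $Z_iZ_j=\phi_i\phi_j-H_i\phi_j-Z_iH_j$,

$$\|Z_iZ_j\|_F^2\lesssim m^2\langle y_i,y_j\rangle^2+m^2n.$$

Also, $\vdash\sum_{i,j}s_is_j\langle y_i,y_j\rangle^2\le m^2\|\sum_j\phi_j\|$. The average of $\operatorname{tr}R_a^4$ is thus provably $\lesssim m^4(n+\|\sum_j\phi_j\|)$. By Lemma A.1, this number has expectation $\lesssim nm^4\log n$.

For a fixed partition, let $F$ be the matrix with rows in $I_1\times I_3$, columns in $I_2\times I_4$, and entries $\operatorname{tr}(Z_{i_1}Z_{i_2}Z_{i_3}Z_{i_4})$. The vectors $(s_{i_1}s_{i_3})$ and $(s_{i_2}s_{i_4})$ provably have squared norm at most $m^2$. Therefore $\vdash\operatorname{tr}(S_1S_2S_3S_4)\le m^2\|F\|$. By Markov's inequality, it remains to show for each partition that

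$$\mathbb E\|F\|^2\lesssim n^2m^4\log^4n.\tag{11}$$

**Step 2: replacing samples by integrals.** We iterate Lemma A.1, as is common for matrix chaoses (Bandeira et al., 2025). Regard $\operatorname{tr}(Z_1Z_2Z_3Z_4)$ as the kernel of an integral operator from functions of slots $2,4$ to functions of slots $1,3$. Each slot $a$ can be in one of three states:

- *sampled*, with the counting measure on $(y_i)_{i\in I_a}$;
- *integrated*, with $n$ times the law of $y$;
- *frozen* at a single point $y_i$, $i\in I_a$.

For a choice of states, let $\Phi$ be the squared operator norm, maximized over the frozen indices. When all slots are sampled, $\Phi=\|F\|^2$.

Suppose that slot $a$ is sampled, and condition on the other groups. Let $B(y)$ be the operator obtained by placing $y$ in slot $a$, transposed if $a$ is even, and summed directly over all choices of frozen indices. Then $\Phi=\|\sum_{i\in I_a}B(y_i)^*B(y_i)\|$. By multilinearity, these operators live on a common finite-dimensional space. The trace of their sum is at most $n^4m^8\le n^{12}$. Lemma A.1 gives

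$$\mathbb E\Phi\lesssim\mathbb E\Phi_{a\text{ integrated}}+\log n\cdot\mathbb E\Phi_{a\text{ frozen}}+1.$$

After four applications, (11) follows if $\mathbb E\Phi\lesssim n^2m^4$ whenever no slot is sampled.

**Step 3: the remaining cases.** Let $G=\max_{i\ne j}|\langle y_i,y_j\rangle|$. Bounding the maximum by a sum gives $\mathbb EG^8\lesssim n^2m^4$. Each integrated slot contributes a factor $n$ to $\Phi$. Up to cyclic symmetry, there are six cases.

1. *No slot is frozen.* If $\|f(y_1,y_3)\|_2\le1$, then $|\mathbb E[fZ_1\otimes Z_3]|\le\theta$, because $\mathbb E[Z\otimes Z]\preceq\theta I$. The bilinear form of the kernel pairs two such tensors after a permutation of coordinates. Thus $\Phi\le n^4\theta^4=n^2m^4$.

2. *Slot 1 is frozen.* The adjoint maps $f(y_3)$ to $\operatorname{tr}(Z_1Z_2V_fZ_4)$. By (8) and (9), $\Phi\lesssim n^3m^2\theta\le n^2m^4$, where we used $m\ge\sqrt n$.

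3. *Slots 1 and 3 are frozen.* By (9), $\Phi\lesssim n^2m^4$.

4. *Slots 1 and 2 are frozen.* By (8), the bilinear form satisfies $\operatorname{tr}(Z_1Z_2V_fV_{f'})\lesssim\|Z_1Z_2\|_*\le m^2$. Thus $\Phi\lesssim n^2m^4$.

5. *Slots 1, 2 and 3 are frozen.* By (8), $\Phi\lesssim n\max\|Z_1Z_2Z_3\|_*^2$. Expand each $Z=\phi-H$. The term without $H$ has nuclear norm at most $G^2m$. Every other term has nuclear norm $\lesssim\sqrt n\,m^2$ by (6). Thus $\Phi\lesssim nG^4m^2+n^2m^4\lesssim G^8+n^2m^4$.

6. *All slots are frozen.* Expand in the same way. Terms with no $H$, one $H$, and at least two are respectively $\lesssim G^4$, $\sqrt n\,G^2m$ and $nm^2$. Thus $\Phi\lesssim G^8+n^2m^4$.

Taking expectations proves (11). $\square$

*Proof of Theorem 4.1.* If $m\le\sqrt n$, then $\vdash a_1\le(m^2/n)a_0\le a_0$. This covers $q<4$, so assume $m>\sqrt n$ and $q\ge4$. We first show that, with probability at least $0.9$,

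$$\vdash(a_2a_3)^4\le\tfrac1{400}(a_1^8+a_2^8).\tag{12}$$

Put $v=Mu$, so that $a_2=|v|^2$ and $a_3=v^\top Mv$.

**Case $q\ge8$.** Write $a_3=h+z$, where $h=n^{-1}\sum_is_iv^\top H_iv$ and $z=n^{-1}v^\top Sv$. Let $\Delta=m^4n^{-3}\log^2n$. Two applications of Cauchy–Schwarz and Lemma A.3 give

$$\vdash z^4\le n^{-4}(\operatorname{tr}S^4)\,a_2^4\lesssim\Delta a_2^4.$$

By (6) and Lemma A.1, $\|\sum_ig_i\otimes g_i\|\lesssim n\log n$ with probability at least $0.99$. On this event,

$$\vdash h^2\le\frac m{n^2}\sum_i\langle g_i,T^{1/2}(vv^\top)\rangle^2\lesssim\eta\log n\cdot P_4(v).\tag{13}$$

Let $\alpha=m^{2/3}\eta$. Use the identity $t^3+b^3-tb^2=(t-b)^2(t+b)+t^2b$ with $t=\langle y,v\rangle^2/\alpha$ and $b=a_2$. Multiplying by $\alpha\langle y,v\rangle^2$ and averaging over $y$ gives

$$\vdash P_4(v)a_2^2\le\alpha P_2(v)a_2^3+\alpha^{-2}P_8(v).$$

The quadratic bound $P_2(v)\le\kappa^2a_2$ is provable, and Lemma A.2 gives $\vdash P_8(v)^2\lesssim\alpha^6a_1^8$. Squaring and combining with (13),

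$$\vdash h^4a_2^4\lesssim\eta^2\alpha^2\log^2n\,(a_1^8+a_2^8).$$

Now $\eta^2\alpha^2=(m^4/n^3)^{4/3}\le m^4/n^3$. Hence $\vdash(a_2a_3)^4\lesssim\Delta(a_1^8+a_2^8)$. Since $\Delta\le c^4$, (12) holds for small $c$.

**Case $4\le q<8$.** Instead take $g=(T+m\eta I)^{-1/2}\phi$. Again $\mathbb E[g\otimes g]\preceq I$ and $\|g\|_F^2\le n$. The argument for (13) gives

$$\vdash a_3^2\lesssim\eta\log n\,\big(P_4(v)+m\eta\,a_2^2\big).$$

Lemma A.2 gives $\vdash P_4(v)^2\lesssim m^2\eta^2a_1^4$. Therefore $\vdash a_3^4\lesssim(m^3n^{-2}\log n)^2(a_1^4+a_2^4)$. The coefficient is at most $c^6$, and multiplying by $a_2^4$ yields (12).

**Deducing the theorem from (12).** With $u'=(I-M)u$, we have

$$a_0+a_3-a_2=|u'|^2+u'^\top Mu'+a_1.$$

Thus $\vdash a_2\le a_0+a_3$. Multiplying by $a_2$ and using $2a_0a_2\le a_0^2+a_2^2$ gives $\vdash a_2^2\le a_0^2+2a_2a_3$. Taking fourth powers and using (12),

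$$\vdash a_2^8\le8a_0^8+0.32\,(a_1^8+a_2^8).$$

Also $a_0+a_2-2a_1=|u'|^2$, so $\vdash a_1^8\le(a_0^8+a_2^8)/2$. These two inequalities give $\vdash a_2^8\le16a_0^8$, and then $\vdash a_1^8\le(2a_0)^8$. $\square$

The remaining proofs use a small-ball bound. If $t=x^\top Bx$ with $B\succeq0$, Minkowski's inequality gives $\|t\|_{q/2}\le2\kappa^2\mathbb Et$. The Paley–Zygmund argument then yields

$$\mathbb P(t\ge\mathbb Et/2)\ge p_0.\tag{14}$$

*Proof of Proposition 4.2.* If $\lambda=0$, restrict to the range of $\Sigma$. Set $y_i=\Sigma_\lambda^{-1/2}x_i$, $v=\Sigma_\lambda^{1/2}u$ and $\Gamma=\mathbb Eyy^\top$. Then

$$\Gamma\preceq I,\qquad\operatorname{tr}\Gamma\le K,\qquad\||y|^2\|_{q/2}\lesssim K,\qquad\lambda|u|^2=v^\top(I-\Gamma)v.$$

**Lower bound.** We use the small-ball method (Koltchinskii and Mendelson, 2015). Let $\chi(t)=\min\{1,(4|t|-1)_+\}$. Symmetrization, contraction and bounded differences give, with probability at least $1-e^{-k}$,

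$$\sup_{|v|=1}\Big|\frac1n\sum_i\chi(\langle y_i,v\rangle)-\mathbb E\chi(\langle y,v\rangle)\Big|\le C\sqrt{K/n}\le p_0/2.$$

Let $|v|=1$. If $v^\top\Gamma v<1/2$, then $\lambda|u|^2\ge1/2$. Otherwise, (14) gives $\mathbb E\chi\ge p_0$, so at least $p_0n/2$ indices have $|\langle y_i,v\rangle|\ge1/4$. With $c_1=p_0/64$, it follows that

$$Q_w(u)\ge c_1|v|^2\quad\text{for all }u\text{ and all }w\in[0,1]^n\text{ with }\textstyle\sum_iw_i\ge(1-p_0/4)n.\tag{15}$$

Taking the weights $\tilde{\mathbb E}w_i\in[0,1]$ gives $W\succeq c_1\Sigma_\lambda$.

**Good samples.** Let $\varepsilon=c_1/16$ and $\bar y_i=y_i\mathbf 1\{|y_i|^2\le\varepsilon m\}$. Call $(y_1,\dots,y_n)$ *good* if it has the following properties.

1. At most $p_0n/16$ points have $|y_i|^2>\varepsilon m$.
2. At most $m/4$ points have $|y_i|^2>n/\log n$.
3. The points with $|y_i|^2\le n/\log n$ satisfy $\sum y_iy_i^\top\preceq CnI$.
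4. $\vdash\big(n^{-1}\sum_is_i\langle\bar y_i,v\rangle^2\big)^8\le(2\varepsilon|v|^2)^8$.

Choose $C_1$ large and then $c$ small. Each property then has probability at least $0.9$. The first follows from Markov's inequality. For the second, the expected count is $\lesssim n(K\log n/n)^{q/2}\lesssim K$, because $K\le n^{3/4}$. The third follows from Lemma A.1. The fourth is Theorem 4.1 applied to $\bar y/\sqrt\varepsilon$. Thus the set $\mathcal G$ of good samples has probability at least $1/2$.

Let $f$ be the smallest number of indices at which the sample agrees with neither $y'$ nor $y''$, minimized over $y',y''\in\mathcal G$. Talagrand (1995, Theorem 3.1.1) proves that $\mathbb P(f\ge t)\le2^{-t}\mathbb P(\mathcal G)^{-2}$ for every product measure. With probability at least $1-e^{-k}$, we can therefore partition $[n]=I'\cup I''\cup I_0$ with $|I_0|\le4k$, so that the sample agrees with one good sample on $I'$ and with another on $I''$.

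**Feasibility.** Let $w$ indicate the indices in $I'\cup I''$ with $|y_i|^2\le\varepsilon m$. At most $p_0n/8+4k\le p_0n/4$ indices are omitted.

Split $A_w=A'+A''$ over $I'$ and $I''$. Each part is a sub-sum of the sum in property 4 for a good sample, so it obeys the same provable bound. Consequently,

$$\vdash(4A_w)^8\le(16\varepsilon|v|^2)^8\le Q_w^8.$$

The last step uses (15), which compares quadratic forms and is therefore provable. Evaluation at $w$ is a feasible pseudo-expectation.

**Upper bound.** Let $O=I_0\cup\{i:|y_i|^2>n/\log n\}$. Then $|O|\le4k+m/2\le m$. Take any solution of (3), and fix $u$ and $s=\mathbf 1_O$.

Write $Q_w=A_w+B_w$, and let $\beta$ be the value of $B_w$ at $w=\mathbf 1$. Property 3 gives $\beta\lesssim|v|^2$. The polynomial $\beta^8-B_w^8=(\beta-B_w)\sum_{j=0}^7B_w^j\beta^{7-j}$ is a nonnegative combination of products of at most eight terms $w_i$ or $1-w_i$. Each such product equals its own square, so $\tilde{\mathbb E}B_w^8\le\beta^8$. By (3),

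$$4^8\,\tilde{\mathbb E}A_w^8\le\tilde{\mathbb E}(A_w+B_w)^8\le2^7\big(\tilde{\mathbb E}A_w^8+\beta^8\big).$$

Hence $(\tilde{\mathbb E}A_w)^8\le\tilde{\mathbb E}A_w^8\le\beta^8$, and $u^\top Wu=\tilde{\mathbb E}Q_w\le2\beta\lesssim u^\top\Sigma_\lambda u$. $\square$

**Remark A.4 (Precision).** An approximate solution of (3) suffices. Change coordinates so that $Q_{\mathbf 1}(u)=|u|^2$, after discarding its kernel. All coefficients of the program are then polynomially bounded.

The Gram matrices of a feasible certificate are also polynomially bounded. Take $m>\ell$ and reduce the squared polynomials to be multilinear in $s$. Their coefficients are determined by interpolation from $u\in[-1,1]^d$ and Boolean $s$ with at most $\ell$ ones. At those points, $0\le\sigma_0,\sigma_1\le d^8$.

The ellipsoid method therefore finds a pseudo-expectation satisfying the weight constraint, together with a certificate whose coefficients have residual at most $e^{-9n}(nd)^{-C}$. By Markov's inequality, with probability at least $1-e^{-k}$ we have $|u|^2\le(1+Ke^k)|v|^2$ for all $u$. For unit $u$, the residual then adds at most $|v|^{16}$ to the last display of the proof, which changes only a constant.

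### A.3 Proof of Results in Section 5

*Proof of Proposition 5.1.* Fix $\lambda>0$. Let $B_i=\sum_{j\ne i}x_jx_j^\top+n\lambda I$ and $t_i=x_i^\top B_i^{-1}x_i$. The Sherman–Morrison formula gives $\hat D(\lambda)=\sum_it_i/(1+t_i)$. Replacing $x_i$ by zero decreases $\hat D$ by

$$\frac{n\lambda\,x_i^\top B_i^{-2}x_i}{1+t_i}\in\Big[0,\frac{t_i}{1+t_i}\Big].$$

The decrements lie in $[0,1]$ and sum to at most $\hat D$, so $\hat D$ is self-bounding. With $E=\mathbb E\hat D(\lambda)$, Boucheron et al. (2013, Theorem 6.12) give

$$\mathbb P(\hat D\ge E+t)\le e^{-t^2/(2E+2t/3)},\qquad\mathbb P(\hat D\le E/2)\le e^{-E/8}.$$

We first bound $\hat\lambda$ from above. If $\lambda^\star=0$, then $\operatorname{rank}\Sigma\le k$ and $\hat\lambda=0$. Otherwise, concavity in $\hat\Sigma$ gives $\mathbb E\hat D(\lambda^\star)\le D(\lambda^\star)\le2k$. Thus $\hat D(\lambda^\star)\le6k$, and so $\hat\lambda\le\lambda^\star$, with probability at least $1-e^{-k}$.

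The bound on $D(\hat\lambda)$ is immediate if $\operatorname{rank}\Sigma\le K$. Otherwise, choose $\lambda>0$ with $D(\lambda)=K$. Cauchy–Schwarz gives

$$K^2\le\operatorname{tr}(\Sigma B_i^{-1})\cdot\operatorname{tr}(\Sigma\Sigma_\lambda^{-1}B_i\Sigma_\lambda^{-1}).$$

The last factor has expectation at most $nK$. With probability at least $1/2$, it follows that $\mathbb E[t_i\mid B_i]=\operatorname{tr}(\Sigma B_i^{-1})\ge K/(2n)$. By (14), $t_i\ge K/(4n)$ with probability at least $p_0/2$.

Since $K\le n$, we get $E\ge p_0K/10=12k$. Hence $\hat D(\lambda)>6k$ with probability at least $1-e^{-k}$. On that event, $\hat\lambda\ge\lambda$ and $D(\hat\lambda)\le K$. $\square$

### A.4 Proof of Results in Section 6

*Proof of Theorem 6.1.* Suppose that such an estimator exists. Take a planted sparse vector instance with

$$L=\Big\lceil\frac1{1-\gamma}\Big\rceil+2,\qquad N=\lfloor n/L\rfloor,\qquad d=\Big\lfloor\frac k{\log N}\Big\rfloor,\qquad\rho=\frac k{N\log^2N}.$$

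Then $\rho d=n^{2\gamma-1-o(1)}$ with $2\gamma-1>1/2$, and $d\le n^{\gamma}$. Assumption 3 therefore applies. We split the data into $L$ batches of size $N$, and take $N$ large throughout.

**One round.** Condition on $u^\star$ and on a unit vector $b$ computed from earlier batches. Let $\alpha=\langle b,u^\star\rangle$. Transform each point of a fresh batch into

$$z=\langle x,b\rangle\,x+g'/N,\qquad g'\sim\mathcal N(0,I).$$

The law of $z$ is $(1-\rho)P+\rho R$, where $P$ corresponds to $\zeta=0$. The mean of $P$ is $b-\alpha u^\star$. Its variance lies in $[N^{-2},3]$ along every unit vector and equals $N^{-2}$ along $u^\star$.

Each marginal of $P$ is a Gaussian polynomial of degree at most two. Gaussian hypercontractivity gives Assumption 1 for $P$ with constant $q-1$. Under both $P$ and $R$ we have $\||z|\|_q\lesssim N$, since $d\le N$ and $1/\rho\le N$.

**A comparison distribution.** Let $\xi=N^{-3q}$ and $P'=(1-\xi)P+\xi R$. The means of $P'$ and $P$ differ by $O(\xi N)\le N^{-4}$. Along any unit vector $u$,

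$$(1-\xi)\sigma_P^2(u)\le\sigma_{P'}^2(u)\le\sigma_P^2(u)+O(\xi N^2).$$

The centered $L_q$ norm under $P'$ is at most $(q-1)\sigma_P(u)+O(N^{-2})$. Because $\sigma_P(u)\ge1/N$, this is at most $q\,\sigma_{P'}(u)$. Thus $P'$ satisfies Assumption 1.

On samples from $P'$, guarantee (1) with $\lambda^\star=0$ implies, with probability at least $1-6e^{-k}$,

$$b-\hat\mu=\alpha u^\star+\omega,\qquad|\omega|\le r:=C'\sqrt{k/N},\qquad|\langle\omega,u^\star\rangle|\le1/N.\tag{16}$$

**Change of measure.** Label each sample by its mixture component. A label sequence with $j$ draws from $R$ is at most $\xi^{-j}$ times more likely under the actual mixture than under $P'$. Given the labels, the two laws coincide. Under the actual mixture, $\mathbb P(j>2\rho N)\le e^{-\rho N/3}$. On the actual batch, (16) therefore fails with probability at most

$$e^{-\rho N/3}+6e^{-k}\xi^{-2\rho N}=e^{-\rho N/3}+6e^{-k+6qk/\log N}=o(1).$$

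**Iteration.** Start from a fixed unit vector $b$. Since $u^\star$ is uniform and $d=o(N)$, we have $|\alpha|\ge N^{-1/2}$ with probability $1-o(1)$.

In each round, replace $b$ by $(b-\hat\mu)/|b-\hat\mu|$. If $|\alpha|\ge N^{-1/2}$ and (16) holds, the new correlation has magnitude at least

$$\frac{|\alpha|-1/N}{|\alpha|+r}\ge\min\Big\{\frac14,\frac{|\alpha|}{4r}\Big\}.$$

Since $r=O(N^{-(1-\gamma)/2})$, the correlation is at least $1/4$ after $L-1$ rounds. The last round then gives $\min_\pm|b\pm u^\star|\le8r=o(1)$. All $L$ rounds succeed with probability $1-o(1)$, which contradicts Assumption 3. $\square$
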